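# Sharp Berry–Esseen bounds and bias correction for analysis of covariance in stepped wedge cluster randomized experiments with any number of periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite population Central Limit Theorem of Chen and Li justifies four analysis of covariance (ANCOVA) estimators for stepped wedge experiments when the number of rollout periods $J$ is fixed and every treatment sequence holds a positive fraction of the $I$ clusters. We prove a Berry–Esseen bound that covers every rollout schedule, including one cluster per sequence. Consider balanced rollouts with bounded cluster-period summaries and a variance no smaller than uncorrelated periods would give. The worst-case normal approximation error is then of exact order $\min\{1,\sqrt{J\log(J+1)/I}\}$, so the limit theorem holds uniformly if and only if $J\log(J+1)=o(I)$. The obstruction is a bias that accumulates over periods. After a closed-form correction, the error is of order $\sqrt{J/\{I\log(J+1)\}}$, which is again sharp and vanishes uniformly over $J\le I-1$. We also obtain conservative confidence intervals with the same error bound.

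## 1 Introduction

In a stepped wedge cluster randomized experiment (SW-CRE), clusters cross from control to treatment in a random order (Hussey and Hughes, 2007). The design is often chosen because only a few clusters can start the intervention at a time. The number of periods may then be comparable to the number of clusters, and a treatment sequence may contain a single cluster.

Chen and Li (2023) defined weighted average treatment effects for SW-CREs and proved a finite population Central Limit Theorem (CLT) for four ANCOVA estimators. Their theorem fixes $J$, lets every sequence grow in proportion to $I$, and gives no rate. Two difficulties arise outside that regime. First, the earliest treated arms and the latest control arms can remain small, so the period-specific estimators need be neither consistent nor normal. Second, these estimators are ratios involving fitted slopes. Averaging over periods can reduce their variance without reducing their bias.

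In this article, we resolve both difficulties. Theorem 1 gives a normal approximation for every schedule and every choice of period weights, with an explicit bias and variance and with no lower bound on that variance. It also shows that the bias can be estimated without loss in the order of the bound. Theorem 2 proves that the bound for the uncorrected estimators is attained in every design, and that the bound for the corrected estimators is attained in balanced designs. Theorem 3 gives conservative inference that remains valid with one cluster per sequence.

The closest earlier results are Theorem 1 of Chen and Li (2023) and its extension to dynamic effects and cluster-robust variances in Chen and Li (2025). Both keep $J$ fixed and build on Li and Ding (2017), Su and Ding (2021) and Schochet et al. (2022). Roth and Sant'Anna (2023) also require every adoption cohort to grow, and Wang et al. (2024) adopt a super population framework. Shi and Ding (2026) give Berry–Esseen bounds for experiments with many, possibly unreplicated, arms. Their estimators are linear permutation statistics, so their theory applies to the linear term of ANCOVA. Bounding that term through its largest entry loses a factor $\log(J+1)$ relative to our result, and the nonlinear terms are not negligible in general. Our second-order expansion is a double-indexed permutation statistic, a class studied by Zhao et al. (1997) and Liu et al. (2026).

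Several of our tools are borrowed. Plug-in bias correction is classical for ratios (Tin, 1965) and was developed for regression adjustment by Lei and Ding (2021). We use the exchangeable-pair inequality of Zhang (2022), which extends Shao and Zhang (2019), and control its terms in the manner of second-order Poincaré inequalities (Chatterjee, 2009). The new ingredient is the use of the nesting of stepped wedge arms, which makes the Lindeberg condition automatic and controls the quadratic term.

Section 2 sets up the design and the estimands. Section 3 presents the estimators and the main results, Section 4 applies them to balanced rollouts, and Section 5 discusses limitations. Proofs are in the Appendices.

## 2 Notation and Estimands

### 2.1 Assumptions on the design

There are $I$ clusters and $J$ rollout periods. In period $j$, exactly $I_j$ clusters are treated, where $0<I_1<\cdots<I_J<I$. Let $Z_{ij}$ be the treatment indicator. Individual $k\le N_{ij}$ in cluster-period $(i,j)$ has a weight $w_{ijk}\ge0$ and a covariate column vector $X_{ijk}\in\mathbb R^p$. We use the causal framework of Chen and Li (2023).

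**Assumption 1 (Potential outcomes).** The observed outcome is $Y_{ijk}=Y_{ijk}(Z_{ij})$. The potential outcomes $Y_{ijk}(0)$ and $Y_{ijk}(1)$, the sizes, the weights and the covariates are fixed.

**Assumption 2 (Randomized rollout).** For a uniformly random permutation $\pi$ of $\{1,\dots,I\}$, cluster $\pi(r)$ is treated in period $j$ if and only if $r\le I_j$.

We call $r$ a *rank*. The *arm* $\alpha=(j,z)$ is the set of ranks $\{1,\dots,I_j\}$ if $z=1$, and its complement if $z=0$. It has size $n_\alpha$ and sign $\varepsilon_\alpha=2z-1$. For cluster-level quantities $v_i$ attached to that period or arm, write $\bar v_\alpha=n_\alpha^{-1}\sum_{r\in\alpha}v_{\pi(r)}$.

### 2.2 Estimands and design summaries

Let $w_j=\sum_{i,k}w_{ijk}>0$ and $\varpi_\alpha=\varpi_j=w_j/\sum_{j'}w_{j'}$. The scaled cluster-period total of an individual-level variable $v$ is
$$[v]_{ij}=\frac I{w_j}\sum_kw_{ijk}v_{ijk}.$$
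The weighted average treatment effect is
$$\tau=\sum_\alpha\varepsilon_\alpha\varpi_\alpha\mu_\alpha,\qquad \mu_\alpha=\frac1I\sum_i[Y(z)]_{ij}.$$
The choices $w_{ijk}=1$, $1/\sum_iN_{ij}$ and $1/N_{ij}$ give the individual-, period- and cell-average effects.

Our bounds depend on the design through two numbers,
$$H=\sum_\alpha\frac{\varpi_\alpha}{n_\alpha},\qquad \delta=\sup_{x>0}\frac1x\sum_{\alpha:\,n_\alpha\le x}\varpi_\alpha .$$
These are the $L^1$ and weak $L^1$ sizes of $1/n_\alpha$ under the weights $\varpi_\alpha$. They satisfy $2/I\le\delta\le H\le2$. For equal steps and equal period weights, $\delta$ is of order $1/I$ and $H$ is of order $\log(J+1)/I$.

## 3 Point and variance estimation with any number of periods

### 3.1 Model formulation

Let $\widetilde X_{ijk}=X_{ijk}-I^{-1}\sum_{i'}[X]_{i'j}$, and put
$$\omega_{ij}=[1]_{ij},\qquad x_{ij}=[\widetilde X]_{ij},\qquad \Omega_{ij}=[\widetilde X\widetilde X']_{ij},\qquad \Sigma_j=\frac1I\sum_i\Omega_{ij}.$$
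Each working model has one intercept per arm and one slope per *group* $g$ of arms (Table 1).

**Table 1.** The four working models of Chen and Li (2023).

| Model | Arms sharing a slope | Indicator $\chi$ |
|---|---|---|
| ANCOVA I | all arms | 0 |
| ANCOVA II | the two arms of a period | 0 |
| ANCOVA III | all arms with the same $z$ | 0 |
| ANCOVA IV | each arm has its own slope | 1 |

For $\alpha\in g$, let $\lambda_\alpha=\varpi_\alpha n_\alpha/\sum_{\alpha'\in g}\varpi_{\alpha'}n_{\alpha'}$. Weighted least squares (WLS) gives $\widehat\tau=\sum_\alpha\varepsilon_\alpha\varpi_\alpha\widehat\mu_\alpha$, where
$$\widehat\mu_\alpha=\frac{\overline{[Y]}_\alpha-\bar x_\alpha'\widehat\gamma_g}{\bar\omega_\alpha},\qquad
\widehat\gamma_g=\widehat G_g^{-1}\sum_{\alpha\in g}\lambda_\alpha\Big(\overline{[\widetilde XY]}_\alpha-\frac{\bar x_\alpha\overline{[Y]}_\alpha}{\bar\omega_\alpha}\Big),\qquad
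\widehat G_g=\sum_{\alpha\in g}\lambda_\alpha\Big(\bar\Omega_\alpha-\frac{\bar x_\alpha\bar x_\alpha'}{\bar\omega_\alpha}\Big).\tag{1}$$

In small arms $\widehat G_g$ can be singular. We therefore replace $\widehat G_g^{-1}$ by $K(\widehat G_g)$, where $K$ maps each eigenvalue $y$ to $1/\max(y,\kappa)$ and $\kappa=\min_j\lambda_{\min}(\Sigma_j)/2$. The threshold $\kappa$ is computed from the covariates alone. From now on, $\widehat\tau$ denotes this stabilized fit.

We use two regularity conditions, with a constant $M\ge1$.

* **(C1)** $\omega_{ij}\ge1/M$ and $\lambda_{\min}(\Sigma_j)\ge1/M$ for all $i,j$.
* **(C2)** $D_{i\alpha}:=\big[1+|\widetilde X|^2+\{Y(z)-\mu_\alpha\}^2\big]_{ij}\le M$ for all $i,\alpha$.

These conditions concern relative weights and cluster-period second moments, and they do not bound $N_{ij}$. The constant $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M$ and $p$.

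Define the population slopes and residual totals by
$$G_g=\sum_{\alpha\in g}\lambda_\alpha\Sigma_j,\qquad \gamma_g=G_g^{-1}\sum_{\alpha\in g}\frac{\lambda_\alpha}I\sum_i[\widetilde XY(z)]_{ij},$$
$$e_{i\alpha}=[Y(z)-\mu_\alpha-\widetilde X'\gamma_g]_{ij},\qquad f_{i\alpha}=[\widetilde X\{Y(z)-\mu_\alpha-\widetilde X'\gamma_g\}]_{ij}.$$
The stacked vectors
$$a_{i\alpha}=(\omega_{ij}-1,\ \chi\Sigma_j^{-1}x_{ij}),\qquad b_{i\alpha}=(e_{i\alpha},\ \chi f_{i\alpha})$$
each sum to zero over $i$. The linear term, the bias and the centered quadratic term are
$$L=\sum_\alpha\varepsilon_\alpha\varpi_\alpha\bar e_\alpha,\qquad
B=-\sum_\alpha\varepsilon_\alpha\varpi_\alpha\,\mathbb E(\bar a_\alpha'\bar b_\alpha),\qquad
Q=-\sum_\alpha\varepsilon_\alpha\varpi_\alpha\,\bar a_\alpha'\bar b_\alpha-B.$$
Here $\mathbb E(\bar a_\alpha'\bar b_\alpha)=\theta_\alpha\beta_\alpha$, with $\theta_\alpha=(I-n_\alpha)/\{n_\alpha(I-1)\}$ and $\beta_\alpha=I^{-1}\sum_ia_{i\alpha}'b_{i\alpha}$.

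Let $\widehat e_{i\alpha}$, $\widehat f_{i\alpha}$ and $\widehat b_{i\alpha}$ be obtained by substituting $(\widehat\mu_\alpha,\widehat\gamma_g)$ for $(\mu_\alpha,\gamma_g)$. They are observed for the clusters in arm $\alpha$. Our bias-corrected estimator is
$$\widehat\tau^{bc}=\widehat\tau-\widehat B,\qquad 
\widehat B=-\sum_\alpha\varepsilon_\alpha\varpi_\alpha\theta_\alpha\,\overline{(a'\widehat b)}_\alpha .\tag{2}$$

**Proposition 1.** *Under Assumptions 1–2 and (C1)–(C2), each of ANCOVA I–IV satisfies*
$$\|\widehat\tau-\tau-L-B-Q\|_2+\|\widehat B-B\|_2\le C\delta .$$
*The stabilized fit equals the WLS fit outside an event of probability at most $C\delta$ for ANCOVA I–III, and at most $C\exp\{-\min(I_1,I-I_J)/C\}$ for ANCOVA IV.*

The proof is in Appendix A. ANCOVA IV needs separate treatment because, with a cluster-level covariate and $I_1=1$, its WLS fit is not defined.

### 3.2 Theoretical properties

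Write $L=\sum_rc_r(\pi(r))$, where
$$c_r(i)=\sum_{\alpha\ni r}\frac{\varepsilon_\alpha\varpi_\alpha}{n_\alpha}e_{i\alpha},\qquad \widetilde c_r(i)=c_r(i)-\frac1I\sum_{r'}c_{r'}(i).$$
Define
$$\sigma^2=\operatorname{var}(L)=\frac1{I-1}\sum_{r,i}\widetilde c_r(i)^2,\qquad s^2=\sigma^2+\operatorname{var}(Q).$$
Grouping ranks by adoption time shows that $\sigma^2$ is the variance in Theorem 1 of Chen and Li (2023). Let $d_K(W)=\sup_x|\mathbb P(W\le x)-\Phi(x)|$. Any standard deviation by which we divide is assumed positive.

**Theorem 1.** *Under Assumptions 1–2 and (C1)–(C2), the following hold for each of ANCOVA I–IV, for all $I$ and $J$, and for every schedule.*

*(a) The centered and the corrected estimators satisfy*
$$d_K\Big(\frac{\widehat\tau-\tau-B}s\Big)\le\frac{C\delta}s,\qquad d_K\Big(\frac{\widehat\tau^{bc}-\tau}s\Big)\le\frac{C\delta}s .$$

*(b) We have $|B|\le CH$, $\ s^2-\sigma^2\le C\delta H$, and*
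$$d_K\Big(\frac{\widehat\tau-\tau}\sigma\Big)\le\frac{CH}\sigma .$$

The proof is in Appendix B. Since $s\lesssim1$, Proposition 1 transfers these bounds unchanged to the WLS versions of ANCOVA I–III. For ANCOVA IV, the exponential term is added.

When $J$ is fixed, the sequences grow proportionally and $\sigma^2\asymp1/I$, part (b) gives the CLT of Chen and Li with the rate $I^{-1/2}$. Part (a) also describes exactly when that CLT extends. Along any sequence with $\delta/\sigma\to0$,
$$(\widehat\tau-\tau)/\sigma\xrightarrow{d}\mathcal N(0,1)\quad\text{if and only if}\quad B/\sigma\to0\ \text{ and }\ s/\sigma\to1 .$$

**Remark 1.** Part (a) does not require $L$ to dominate $Q$. For the cell-average effect under ANCOVA I–III, we have $a_{i\alpha}=0$ and hence $B=\widehat B=Q=0$. In that case the original estimators already satisfy the smaller bound $C\delta/\sigma$.

To state sharpness, let $h_j=1/I_j+1/(I-I_j)$ and
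$$V=\sum_j\varpi_j^2h_j,\qquad \overline V=\sum_{j,j'}\frac{\varpi_j\varpi_{j'}\,I}{I_{j\vee j'}(I-I_{j\wedge j'})}\ \ge V .$$
For residuals of unit variance and a constant effect, $\sigma^2=V$ if the residuals are uncorrelated across periods, and $\sigma^2=\overline V$ if they are identical across periods. Fix the schedule, the period weights and the working model. Let $\mathcal F(v)$ be the class of finite populations satisfying (C1), (C2) and $\sigma^2\ge v$.

**Theorem 2.** *Let $M$ exceed a sufficiently large constant depending only on $p$, and let $v\in[V,\overline V]$.*

*(a) For every schedule and all period weights,*
$$\sup_{\mathcal F(v)}d_K\Big(\frac{\widehat\tau-\tau}\sigma\Big)\asymp\min\Big(1,\frac H{\sqrt v}\Big).$$

*(b) If $I_j=jI/(J+1)$, $\varpi_j=1/J$, $J\ge2$ and $I\ge C$, then*
$$\sup_{\mathcal F(v)}d_K\Big(\frac{\widehat\tau^{bc}-\tau}s\Big)\asymp\frac\delta{\sqrt v}.$$

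*The lower bounds also hold for the WLS fits.*

The proof is in Appendix C. Condition (C2) is stronger than the Lindeberg-type conditions of Chen and Li. If no rate is required, an averaged version suffices, as shown in Appendix D.

**Proposition 2.** *Suppose that Assumptions 1–2 and (C1) hold, and that $I^{-1}\sum_iD_{i\alpha}^2\le M$ for all $\alpha$. Suppose also that $H/\sigma\to0$ and that, for every $x>0$,*
$$\frac1{I\sigma^2}\sum_{r,i}\widetilde c_r(i)^2\,\mathbb I\{|\widetilde c_r(i)|>x\sigma\}\to0.\tag{3}$$
*Then $(\widehat\tau-\tau)/\sigma\xrightarrow d\mathcal N(0,1)$. The same holds for the WLS fits if, in addition, $\sum_jh_j\to0$.*

In the fixed-$J$ regime described above, (3) follows from $\max_{i,\alpha}e_{i\alpha}^2=o(I)$, and the other two limits are automatic.

### 3.3 Variance estimation

Define
$$\widehat s^{\,2}=\sum_{r=1}^I\bigg[\sum_{\alpha\ni r}\frac{\varepsilon_\alpha\varpi_\alpha}{n_\alpha}\Big\{\frac{\widehat e_{\pi(r)\alpha}}{\bar\omega_\alpha}-\chi\,\bar x_\alpha'\Sigma_j^{-1}\widehat f_{\pi(r)\alpha}\Big\}\bigg]^2.\tag{4}$$
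For ANCOVA I–III, this is the modified design-based estimator in Remark 2 of Chen and Li (2023). For ANCOVA IV, the additional term accounts for slopes fitted in small arms. Let $\sigma_+^2=I^{-1}\sum_{r,i}c_r(i)^2$, which is the usual Neyman-type variance bound up to a factor $(I-1)/I$.

**Theorem 3.** *Under the conditions of Theorem 1, for every $x\ge0$ and either choice of sign,*
$$\mathbb P\{\pm(\widehat\tau^{bc}-\tau)>x\widehat s\}\le1-\Phi(x)+C(1+x)\frac\delta s .$$
*Moreover, $\|\widehat s-\sigma_+\|_2\le C\sqrt{\delta H}$.*

The proof is in Appendix E. The Wald interval based on $(\widehat\tau^{bc},\widehat s)$ is thus asymptotically conservative whenever $\delta/s\to0$, even if no sequence is replicated.

## 4 Application to balanced rollouts

Let $I_j=jI/(J+1)$ and $\varpi_j=1/J$. With $\ell_J=\sum_{j\le J}1/j$, direct calculation gives
$$\delta=\frac{2(J+1)}{IJ},\qquad H=\delta\ell_J,\qquad V=\frac HJ .\tag{5}$$
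Appendix C shows that $\overline V\asymp1/I$. Table 2 records the rates at the two ends of the range in Theorem 2.

**Table 2.** Exact orders of the worst-case error in balanced rollouts with $J\ge2$.

| Variance level | $(\widehat\tau-\tau)/\sigma$ | $(\widehat\tau^{bc}-\tau)/s$ |
|---|---|---|
| Persistent residuals, $v=\overline V$ | $\log(J+1)/\sqrt I$ | $1/\sqrt I$ |
| Uncorrelated periods, $v=V$ | $\min\{1,\sqrt{J\log(J+1)/I}\}$ | $\sqrt{J/\{I\log(J+1)\}}$ |

**Corollary 1.** *Consider balanced rollouts with $I\to\infty$, any of ANCOVA I–IV, and $M$ as in Theorem 2.*

*(a) For either the WLS or the stabilized fit, $(\widehat\tau-\tau)/\sigma\xrightarrow d\mathcal N(0,1)$ along every sequence in $\mathcal F(V)$ if and only if $J\log(J+1)=o(I)$.*

*(b) If $J\log(J+1)/I\to\infty$, there is a sequence in $\mathcal F(V)$ along which $(\widehat\tau-\tau)/\sigma\to\infty$ in probability. Its estimand is the individual-average effect, and its cluster-period sizes differ by a factor of at most three.*

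*(c) For every $J\le I-1$, we have $\sup_{\mathcal F(V)}d_K\{(\widehat\tau^{bc}-\tau)/s\}\le C/\sqrt{\log I}$.*

Part (b) includes one cluster per sequence. The uncorrected Wald interval can then have coverage tending to zero even when $\sigma$ is known, while the corrected interval of Theorem 3 remains asymptotically conservative.

## 5 Discussion

The accuracy of the original ANCOVA approximation is governed by the $L^1$ size of the inverse arm sizes. After correction, it is governed by their weak $L^1$ size. In balanced rollouts the two differ by a logarithm, and this logarithm decides whether one cluster per sequence is admissible.

The results have several limitations. The constants are not explicit, and the worst-case rate with one cluster per sequence is only logarithmic, so the theory does not certify accuracy in a particular small trial. We have not examined such trials numerically. The number of covariates is fixed, and relative cluster weights are bounded below. Finally, Assumption 1 excludes effects of treatment duration, which would break the nesting argument in Lemma 1.

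## Appendix A. Preliminaries and proof of Proposition 1

**Sums over arms.** Arms of size at most $x$ have total weight at most $\delta x$, and all arms together have weight 2. Summing over dyadic ranges of sizes gives, for $k\in\{3/2,2\}$ and $d\ge1$,
$$\sum_{n_\alpha\ge d}\varpi_\alpha n_\alpha^{-k}\lesssim\delta d^{1-k},\qquad \sum_\alpha\varpi_\alpha n_\alpha^{-1/2}\lesssim\sqrt\delta .\tag{A1}$$
For the second bound, use dyadic ranges below $1/\delta$ and the total weight above $1/\delta$.

**Transpositions.** Identify an unordered pair $\rho$ of distinct ranks with its transposition. For functions of $\pi$, define
$$\nabla_\rho F=F(\pi\circ\rho)-F(\pi),\qquad \Gamma(F_1,F_2)=\frac1{2I}\sum_\rho\nabla_\rho F_1\nabla_\rho F_2,\qquad \mathcal LF=-\frac1I\sum_\rho\nabla_\rho F,$$
and put $\Gamma(F)=\Gamma(F,F)$. Then
$$\mathbb E(F_1\mathcal LF_2)=\mathbb E\Gamma(F_1,F_2),\qquad \operatorname{var}(F)\le\mathbb E\Gamma(F).\tag{A2}$$
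The identity holds because $\pi$ and $\pi\circ\rho$ are exchangeable. The inequality is the fact that the smallest nonzero eigenvalue of $\sum_\rho(\mathrm{Id}-\rho)$ equals $I$ (Diaconis and Shahshahani, 1981).

**An order notation.** Let $N(F)=|F|+\Gamma(F)^{1/2}+\max_\rho|\nabla_\rho F|$. Write $F=\mathcal O(t)$ if $\|N(F)\|_q\le C_qt$ for every finite $q$, with $C_q$ depending only on $(M,p,q)$. For vectors and matrices this is read entrywise. It implies
$$\|F\|_*:=\|F\|_2+\{\mathbb E\Gamma(F)\}^{1/2}\lesssim t.$$
We use three rules.

1. Orders add and multiply. Indeed, $N$ is subadditive, and the identity $\nabla(F_1F_2)=F_1\nabla F_2+F_2\nabla F_1+\nabla F_1\nabla F_2$ gives $N(F_1F_2)\le N(F_1)N(F_2)$.
2. A Lipschitz map that vanishes at zero preserves $\mathcal O(t)$.
3. A centered arm mean of a bounded array is $\mathcal O(n_\alpha^{-1/2})$. Its increments are $O(1/n_\alpha)$ and are nonzero for at most $n_\alpha I$ pairs. Its tail probabilities are at most $2\exp(-n_\alpha x^2/C)$ by Hoeffding (1963).

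**Expansion of the slopes.** By (C1) and (C2), $\gamma_g$ and all cluster-level arrays defined in Section 3.1 through centered variables are bounded. Rule 2 and the identity $1/y=1-(y-1)+(y-1)^2/y$ give
$$\bar\omega_\alpha^{-1}=1-(\bar\omega_\alpha-1)+\mathcal O(n_\alpha^{-1}).$$

Put $t_g^2=\sum_{\alpha\in g}\lambda_\alpha/n_\alpha\le1$. Then $t_g^2=2/I\le\delta$ for ANCOVA I and II, and $t_g^2=1/n_\alpha$ for ANCOVA IV. For ANCOVA III, $t_g^2=1/\sum_{\alpha\in g}\varpi_\alpha n_\alpha\le4\delta$, because the arms in $g$ larger than $1/(2\delta)$ carry weight at least $1/2$. Since $\sum_{\alpha\in g}\lambda_\alpha n_\alpha^{-1/2}\le t_g$, we have $\widehat G_g-G_g=\mathcal O(t_g)$.

With $\Delta_g=\widehat\gamma_g-\gamma_g$, formula (1) yields
$$\begin{aligned}\Delta_g&=\{K(\widehat G_g)\widehat G_g-\mathrm{Id}\}\gamma_g+K(\widehat G_g)\sum_{\alpha\in g}\lambda_\alpha\Big(\bar f_\alpha-\frac{\bar x_\alpha\bar e_\alpha}{\bar\omega_\alpha}\Big),\\ \widehat\mu_\alpha-\mu_\alpha&=(\bar e_\alpha-\bar x_\alpha'\Delta_g)/\bar\omega_\alpha .\end{aligned}\tag{A3}$$
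A Lipschitz scalar function applied to the eigenvalues of a symmetric matrix is Lipschitz in the Frobenius norm. Since $\lambda_{\min}(G_g)\ge2\kappa$, it follows that $K(\widehat G_g)-G_g^{-1}$ and $K(\widehat G_g)\widehat G_g-\mathrm{Id}$ are both $\mathcal O(t_g)$.

The second matrix vanishes when $\|\widehat G_g-G_g\|\le\kappa$. It is therefore unchanged on multiplication by $\min(1,\|\widehat G_g-G_g\|/\kappa)$, and so it is $\mathcal O(t_g^2)$. By the definition of $\gamma_g$, the variable $\sum_{\alpha\in g}\lambda_\alpha\bar f_\alpha$ is centered, and hence $\mathcal O(t_g)$. Thus
$$\Delta_g=G_g^{-1}\sum_{\alpha\in g}\lambda_\alpha\bar f_\alpha+\mathcal O(t_g^2)=\mathcal O(t_g).$$

**Expansion of the estimator.** Set $\xi_\alpha=n_\alpha^{-1}+(1-\chi)\sqrt\delta$. The preceding bounds and (A1) give
$$\begin{gathered}\Delta_g=\chi\Sigma_j^{-1}\bar f_\alpha+\mathcal O(\xi_\alpha),\qquad \widehat\mu_\alpha-\mu_\alpha=\bar e_\alpha-\bar a_\alpha'\bar b_\alpha+\mathcal O(n_\alpha^{-1/2}\xi_\alpha),\\ \sum_\alpha\varpi_\alpha n_\alpha^{-1/2}\xi_\alpha\lesssim\delta .\end{gathered}\tag{A4}$$
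The fitted residual totals satisfy
$$\widehat e_{i\alpha}=e_{i\alpha}-\omega_{ij}(\widehat\mu_\alpha-\mu_\alpha)-x_{ij}'\Delta_g,\qquad \widehat f_{i\alpha}=f_{i\alpha}-x_{ij}(\widehat\mu_\alpha-\mu_\alpha)-\Omega_{ij}\Delta_g .\tag{A5}$$
Hence $\overline{(a'\widehat b)}_\alpha-\beta_\alpha=\mathcal O(n_\alpha^{-1/2}+\xi_\alpha)$. Since $\theta_\alpha\le1/n_\alpha$, summing over arms gives
$$\widehat\tau-\tau=L+B+Q+\mathcal O(\delta),\qquad \widehat B-B=\mathcal O(\delta).\tag{A6}$$

**Agreement with WLS.** The two fits agree unless $\|\widehat G_g-G_g\|>\kappa$ for some $g$. For ANCOVA I–III, Markov's inequality bounds this probability by $C\sum_gt_g^4\lesssim J/I^2+\delta^2\lesssim\delta$. For ANCOVA IV, the tail bound in Rule 3 gives $C\sum_\alpha\exp(-n_\alpha/C)$. Each arm size occurs at most twice, so this sum has the stated order. ∎

## Appendix B. Proof of Theorem 1

Define the depth of a rank by $d(r)=\min(r,I+1-r)$, and let $d(\rho)=\min_{r\in\rho}d(r)$. An arm containing $r$ has size at least $d(r)$. At most $2I$ pairs have any given depth.

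Let $\eta(d)=\sum_{n_\alpha\ge d}\varpi_\alpha n_\alpha^{-3/2}$. By (A1), $\eta(d)\lesssim\delta/\sqrt d$. Therefore
$$\sum_d\eta(d)^2\lesssim\delta\sum_\alpha\varpi_\alpha n_\alpha^{-3/2}\sum_{d\le n_\alpha}d^{-1/2}\lesssim\delta H,\qquad \sum_d\eta(d)^4\lesssim\delta^4.\tag{B1}$$

The first lemma supplies the Lindeberg condition. Its level-set iteration is a discrete analogue of the argument that derives exponential tails from a spectral gap (Gromov and Milman, 1983).

**Lemma 1.** *For every $i$, $\sum_rc_r(i)^4\lesssim\delta^2\sum_rc_r(i)^2$. Moreover, $I^{-1}\sum_\rho\mathbb E(\nabla_\rho L)^4\lesssim\delta^2\sigma^2$.*

*Proof.* Let $u(r)$ be either $c_r(i)$ or $\widetilde c_r(i)-\widetilde c_r(i')$. Since $\sum_rc_r(i)=\sum_\alpha\varepsilon_\alpha\varpi_\alpha e_{i\alpha}$ is bounded, centering changes $c_r(i)$ by $O(1/I)$. If $d(r)\ge I/8$, every arm containing $r$ has size at least $I/8$, so $|u(r)|\lesssim1/I\le\delta$.

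If $d(r)<I/8$, define the *children* of $r$ to be the two ranks on the same side with depths $2d(r)$ and $2d(r)+1$. Distinct ranks have disjoint sets of children. An arm that contains exactly one of $r$ and a child $r'$ has size either in $[d(r),3d(r)]$ or above $I/2$. Thus
$$|u(r)-u(r')|\lesssim\frac{3d(r)\delta}{d(r)}+\frac1I\lesssim\delta.$$

Let $t=C\delta$ dominate both bounds, and let $A_k=\#\{r:|u(r)|>kt\}$. For $k\ge1$, each rank counted in $A_{k+1}$ has two children counted in $A_k$, so $A_{k+1}\le A_k/2$. Consequently,
$$\sum_ru(r)^4\le t^2\sum_ru(r)^2+t^4A_1\sum_{k\ge1}(k+1)^42^{1-k}\lesssim\delta^2\sum_ru(r)^2,$$
where we used $t^2A_1\le\sum_ru(r)^2$. This proves the first claim.

For $\rho=\{r,r'\}$, we have $\nabla_\rho L=u(r')-u(r)$ with $u=\widetilde c_\cdot(i)-\widetilde c_\cdot(i')$. Here $(i,i')=(\pi(r),\pi(r'))$ is a uniform pair of distinct clusters. For fixed $(i,i')$, the function $u$ sums to zero, so
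$$\sum_{r<r'}\{u(r')-u(r)\}^4\le8I\sum_ru(r)^4\lesssim\delta^2I\sum_ru(r)^2=\delta^2\sum_{r<r'}\{u(r')-u(r)\}^2 .$$
Average over $(i,i')$ and use $\mathbb E\Gamma(L)=\sigma^2$, which follows from (A2) and the next lemma. ∎

**Lemma 2.** *We have $\mathcal LL=L$ and $\mathcal LQ=2Q+Z_0$, where $\|Z_0\|_2\lesssim\delta$. Also $\|\nabla_\rho Q\|_4\lesssim\eta(d(\rho))$. For disjoint pairs $\rho$ and $\rho'$,*
$$\nabla_{\rho'}\nabla_\rho L=0,\qquad |\nabla_{\rho'}\nabla_\rho Q|\lesssim\frac\delta{d(\rho)\vee d(\rho')}.$$

*Proof.* Drop the arm subscript. If $\sum_iv_i=0$, then
$$\sum_\rho\nabla_\rho\bar v=\frac1n\sum_{r\in\alpha,\,r'\notin\alpha}(v_{\pi(r')}-v_{\pi(r)})=-I\bar v .$$
Hence $\mathcal L\bar v=\bar v$. The product rule then gives $\mathcal L(\bar a'\bar b)=2\bar a'\bar b-2\Gamma(\bar a,\bar b)$, with $\Gamma$ summed over coordinates. Expanding the double sum,
$$\Gamma(\bar a,\bar b)=\frac\beta{2n}+\frac{I-2n}{2In}\,\overline{a'b}+\frac{\bar a'\bar b}I .$$
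This variable has mean $\mathbb E(\bar a'\bar b)$ by (A2), and standard deviation $O(n^{-3/2})$. Summing over arms with (A1) bounds $Z_0$.

An increment $\nabla_\rho\bar v$ is $O(1/n)$, vanishes unless $n\ge d(\rho)$, and depends only on the clusters at the ranks in $\rho$. The product rule gives the $L^4$ bound. For disjoint pairs it gives
$$\nabla_{\rho'}\nabla_\rho(\bar a'\bar b)=(\nabla_\rho\bar a)'\nabla_{\rho'}\bar b+(\nabla_{\rho'}\bar a)'\nabla_\rho\bar b .$$
The last claim now follows from (A1) with $k=2$. ∎

**Lemma 3.** *Let $X_\rho$ be $\mathbb R^2$-valued functions of $\pi$ such that $|\nabla_{\rho'}X_\rho|\lesssim\delta/\{d(\rho)\vee d(\rho')\}$ for disjoint $\rho,\rho'$. Let $\Psi(x,y)$ be one of $xy$, $|x|y$ and $x^2+y^2$. Put $S=I^{-1}\sum_\rho\Psi(X_\rho)$ and $m_k=I^{-1}\sum_\rho\mathbb E|X_\rho|^k$. Then*
$$\operatorname{var}(S)\le\mathbb E\Gamma(S)\lesssim\delta^2m_2+m_4+\delta^4 .$$

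*Proof.* Give each pair mass $1/I$, so that each depth has mass at most 2. The kernel $k(\rho,\rho')=1/\{d(\rho)\vee d(\rho')\}$ has operator norm at most 8 on the resulting $L^2$ space. This follows from Schur's test and
$$\sum_{d'\ge1}\frac{1}{\sqrt{d'}\,(d\vee d')}\le\frac4{\sqrt d}.$$

Split $\nabla_{\rho'}S$ according to whether $\rho$ meets $\rho'$. We have $|\Psi(X+Y)-\Psi(X)|\lesssim|X||Y|+|Y|^2$ and $I^{-1}\sum_\rho k(\rho,\rho')^2\lesssim1/d(\rho')$. The disjoint pairs therefore contribute at most a constant times
$$\frac\delta I\sum_\rho k(\rho,\rho')|X_\rho|+\frac{\delta^2}{d(\rho')}.$$
As a function of $\rho'$, this has expected squared $L^2$ norm $O(\delta^2m_2+\delta^4)$.

At most $2I$ pairs meet $\rho'$, and $|\Psi(X)|\le|X|^2$. By the Cauchy–Schwarz inequality and the uniformity of $\pi\circ\rho'$, their contribution has second moment at most $8I^{-1}\sum_{\rho\cap\rho'\ne\emptyset}\mathbb E|X_\rho|^4$. Summing over $\rho'$ with mass $1/I$ gives at most $16m_4$. The variance bound follows from (A2). ∎

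**Lemma 4.** *For every function $R$ of $\pi$, $\ d_K\{(L+Q+R)/s\}\lesssim(\delta+\|R\|_*)/s$.*

*Proof.* Let $\Gamma^*(F,W)=(2I)^{-1}\sum_\rho|\nabla_\rho F|\nabla_\rho W$, which has mean zero by exchangeability. For any $F$ and $W$,
$$d_K(W)\le\mathbb E|1-\Gamma(F,W)|+4\,\mathbb E|\Gamma^*(F,W)|+\mathbb E|W-\mathcal LF| .\tag{B2}$$
This is a version of Theorem 4.1 of Zhang (2022). We include the argument because our $W$ is not exactly standardized.

Let $\varphi$ be the bounded solution of $\varphi'(w)-w\varphi(w)=\mathbb I\{w\le x\}-\Phi(x)$. The functions $|\varphi|$, $|\varphi'|$ and $|w\varphi(w)|$ are at most 1, and $w\varphi(w)$ is increasing (Chen, Goldstein and Shao, 2011, Lemma 2.3). The increments of $\varphi'$ are therefore dominated by those of the increasing function $\varphi^\uparrow(w)=w\varphi(w)+\mathbb I\{w>x\}$. This gives
$$|\nabla_\rho\varphi(W)-\varphi'(W)\nabla_\rho W|\le\nabla_\rho W\cdot\nabla_\rho\varphi^\uparrow(W).$$
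By (A2) and exchangeability,
$$\big|\mathbb E\{\varphi(W)\mathcal LF\}-\mathbb E\{\varphi'(W)\Gamma(F,W)\}\big|\le-2\,\mathbb E\{\varphi^\uparrow(W)\Gamma^*(F,W)\}.$$
Since $|\varphi^\uparrow|\le2$, inequality (B2) follows.

We may assume $\delta\le s$. Put $W_0=L+Q$ and $F=L+Q/2$, so that $\mathcal LF=W_0+Z_0/2$. By Lemma 2 and (A2),
$$\mathbb E(LQ)=\mathbb E(L\,\mathcal LQ)=2\,\mathbb E(LQ)+\mathbb E(LZ_0),$$
and hence $|\mathbb E(LQ)|\lesssim\delta\sigma$. In the same way,
$$\mathbb E\Gamma(Q)=2\|Q\|_2^2+O(\delta\|Q\|_2)\lesssim s^2,\qquad \mathbb E\Gamma(F,W_0)=s^2+O(\delta s).\tag{B3}$$

Apply Lemma 3 to $X_\rho=(\nabla_\rho F,\nabla_\rho W_0)$, whose increments satisfy its hypothesis by Lemma 2. Here $m_2\lesssim s^2$ by (B3). Also $m_4\lesssim\delta^2\sigma^2+\delta^4$ by Lemmas 1–2 and (B1). Therefore
$$\|\Gamma(F,W_0)-s^2\|_2+\|\Gamma^*(F,W_0)\|_2\lesssim\delta s .$$
Replacing $W_0$ by $W_0+R$ changes each of the two forms by at most $\{\Gamma(F)\Gamma(R)\}^{1/2}$, whose mean is $O(s\|R\|_*)$. Finally, $\mathbb E|W_0+R-\mathcal LF|\lesssim\delta+\|R\|_*$. Apply (B2) to $F/s$ and $(W_0+R)/s$. ∎

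*Proof of Theorem 1.* Part (a) follows from (A6) and Lemma 4.

For (b), the bound $\theta_\alpha\le1/n_\alpha$ gives $|B|\lesssim H$. By (A2), Lemma 2 and (B1),
$$\operatorname{var}(Q)\le\mathbb E\Gamma(Q)\lesssim\sum_d\eta(d)^2\lesssim\delta H\le H^2 .$$
The Kolmogorov distance between $\mathcal N(B,s^2)$ and $\mathcal N(0,\sigma^2)$ is at most $|B|/s+(s-\sigma)/\sigma\lesssim H/\sigma$. Combine this with part (a) and $\delta\le H$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

The upper bounds follow from Theorem 1. For the lower bounds, we use
$$|\mathbb E\varphi(W)-\textstyle\int\varphi\,d\Phi|\le\mathrm{TV}(\varphi)\,d_K(W),\tag{C0}$$
where $\mathrm{TV}(\varphi)$ is the total variation of $\varphi$.

In all examples, $w_{ijk}=\varpi_j$, the periods have equal total sizes, and outcomes are constant within cluster-periods. Each $N_{ij}$ is a multiple of $2p$, and within each cluster-period the covariate takes the $2p$ signed coordinate vectors of length $\sqrt p$ equally often. Then $x_{ij}=0$ and $\Sigma_j=\mathrm{Id}$. All four estimators, stabilized or not, reduce to the unadjusted estimator.

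**Part (a).** Choose $u_i\in\{-1,0,1\}$ summing to zero, with at most one zero. Then $S_u^2=\sum_iu_i^2/(I-1)$ lies in $[1,2]$. The treated-minus-control mean of $u$ in period $j$ is $T_j=h_j\sum_{r\le I_j}u_{\pi(r)}$, and
$$\operatorname{cov}(T_j,T_{j'})=\frac{S_u^2\,I}{I_{j'}(I-I_j)}\qquad(j\le j').$$

For signs $\zeta\in\{\pm1\}^J$, let $\sigma_0(\zeta)$ be the standard deviation of $\sum_j\varpi_j\zeta_jT_j/S_u$. Its square equals $\overline V$ when all signs are positive, and its square averages to $V$ over all signs. Changing one sign changes $\sigma_0$ by at most $2\sqrt V$. Move from the all-positive vector to a minimizer one sign at a time, and take the last vector with $\sigma_0\ge\sqrt v$. This $\zeta$ satisfies $\sqrt v\le\sigma_0(\zeta)\le3\sqrt v$.

In period $j$, let $\alpha=\alpha(j)$ be a smaller arm, so that $1\le n_\alpha h_j\le2$. For $t\in\{0,1/2,1/3,\dots\}$, choose the sizes so that
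$$\omega_{ij}=1-t\varepsilon_\alpha\zeta_ju_i .$$
For $t>0$ this is achieved by $N_{ij}=2p\omega_{ij}/t$. Set the potential outcome for arm $\alpha$ equal to $n_\alpha h_j\zeta_ju_i/\omega_{ij}$, and the other potential outcome equal to zero.

Conditions (C1) and (C2) hold, and $\tau=0$. For every $t$ we have $L=\sum_j\varpi_j\zeta_jT_j$, so $v\le\sigma^2\le18v$. The identity $y/(1-ty)=y+ty^2/(1-ty)$ gives
$$\widehat\tau=L+R_t,\qquad R_t=t\sum_j\varpi_jn_\alpha h_j\frac{\bar u_\alpha^2}{\bar\omega_\alpha}\ge0 .$$
Since $n_\alpha h_j\mathbb E\bar u_\alpha^2=S_u^2/n_\alpha\ge h_j/2$ and $1/2\le\bar\omega_\alpha\le3/2$,
$$B\ge tH/2,\qquad \mathbb ER_t\ge tH/3,\qquad \|R_t\|_2\lesssim tH .$$

Take $t=1/\lceil2\max(1,H/\sigma)\rceil$, so that $\vartheta=tH/\sigma\asymp\min(1,H/\sigma)$. By the Paley–Zygmund and Chebyshev inequalities, the event $\{R_t/\sigma\ge\vartheta/6,\ |L|/\sigma\le C\}$ has probability bounded below. As $R_t\ge0$ everywhere,
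$$\mathbb E\arctan\{(L+R_t)/\sigma\}-\mathbb E\arctan(L/\sigma)\gtrsim\vartheta .$$
By (C0), one of the two populations with parameters $t$ and $0$ has $d_K\gtrsim\vartheta$. This proves (a).

**Part (b).** The definition gives $\overline V\ge1/I$. By (A1) and (5), $\overline V\le(\sum_j\varpi_j\sqrt{h_j})^2\le C_0/I$ for an absolute constant $C_0$. Also, by (5),
$$I^2V\ge2,\qquad \frac{\delta^2}V=\frac{2(J+1)}{I\ell_J}\lesssim\frac1{\log I}.$$

Let $k_0=\lceil I^2v/(8C_0)\rceil$. For $I\ge8$, we have $k_0\le I/4$ and $k_0\asymp I^2v$. Put $J_0=\lfloor(J+1)/3\rfloor$ and $u_i=\mathbb I\{i\le k_0\}-k_0/I$. Take equal sizes and, for a constant $A$,
$$Y_{ijk}(0)=Y_{ijk}(1)=\frac{Au_i}{Ih_j}\,\mathbb I\{j\le J_0\}.$$
Then $B=\widehat B=Q=0$, and
$$\widehat\tau^{bc}-\tau=L=\frac AI\sum_ry_ru_{\pi(r)},\qquad y_r=\frac{\#\{j\le J_0:r\le I_j\}}J .$$

The scores $y_r\in[0,1]$ have mean $\bar y=J_0(J_0+1)/\{2J(J+1)\}\ge1/24$, and at most a third of them are nonzero. Hölder's inequality gives $\bar y^2\le\overline{y^2}/3$ and $\bar y\,\overline{y^2}\le\overline{y^3}/3$. Their second and third central moments therefore satisfy $\upsilon_2\ge2\bar y^2$ and $\upsilon_3\ge2\bar y^3$. The moment formulas for sampling without replacement give
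$$\sigma^2=\frac{A^2}{I^2}\frac{k_0(I-k_0)}{I-1}\upsilon_2,\qquad \mathbb EL^3=\frac{A^3}{I^3}\frac{k_0(I-k_0)(I-2k_0)}{(I-1)(I-2)}\upsilon_3 .$$
Choose $A$ to be an absolute constant large enough that $v\le\sigma^2\lesssim v$. With $W=L/\sigma$ and $\epsilon=\delta/\sigma$, we obtain $\mathbb EW^3\asymp k_0^{-1/2}\asymp\epsilon$ and $\epsilon\lesssim(\log I)^{-1/2}$.

It remains to turn this skewness into a lower bound on $d_K$. Lemmas 1–3 give $\|\Gamma(W)-1\|_2\lesssim\epsilon$ and $I^{-1}\sum_\rho\mathbb E(\nabla_\rho W)^4\lesssim\epsilon^2$. By (A2), the trapezoid rule and exchangeability,
$$\mathbb E\{W\varphi(W)\}=\mathbb E\{\Gamma(W)\varphi'(W)\}+O(\|\varphi'''\|_\infty\epsilon^2).$$
The choice $\varphi(w)=w^2$ gives $\mathbb E[\{\Gamma(W)-1\}W]=\mathbb EW^3/2$. The choice $\varphi(w)=w^3$ gives $\mathbb EW^4\lesssim(\mathbb EW^4)^{1/2}+1$, so $\mathbb EW^4\lesssim1$.

Fix a smooth compactly supported function $\varphi_1$ equal to $w^2/2$ on $[-1,1]$. For $\Lambda\ge1$, set $\varphi_\Lambda(w)=\Lambda^2\varphi_1(w/\Lambda)$. Then $|\varphi_\Lambda'(w)-w|\lesssim w^2/\Lambda$, and so
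$$\mathbb E\{W\varphi_\Lambda(W)-\varphi_\Lambda'(W)\}=\tfrac12\mathbb EW^3+O(\epsilon/\Lambda+\epsilon^2).$$
For a large constant $\Lambda$ and all large $I$, this is $\gtrsim\epsilon$. The function $w\varphi_\Lambda(w)-\varphi_\Lambda'(w)$ has standard normal mean zero and bounded variation. Hence (C0) gives $d_K(W)\gtrsim\epsilon\asymp\delta/\sqrt v$. ∎

**Proof of Corollary 1.** By (5), $H^2/V=2(J+1)\ell_J/I$. Part (a) follows from Theorem 2(a) and Proposition 1, since $\min(I_1,I-I_J)=I/(J+1)\to\infty$ whenever $H^2/V\to0$.

For (b), use the first construction with $v=V$ and $t=1/2$. The individual weights are equal, $N_{ij}\in\{2p,4p,6p\}$, and $B\ge H/4$. Since $\delta^2\le\delta H\le2V$, Proposition 1 and Theorem 1(b) give $\|\widehat\tau-\tau-B\|_2\lesssim\sqrt V\asymp\sigma$. On the other hand, $B/\sigma\to\infty$.

Part (c) follows from Theorem 1(a) and $\delta^2/V\lesssim1/\log I$. ∎

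## Appendix D. Proof of Proposition 2

The slopes $\gamma_g$ remain bounded, and each of $\omega_{ij},x_{ij},\Omega_{ij},e_{i\alpha},f_{i\alpha}$ is bounded by $CD_{i\alpha}$. Their centered arm means therefore have $L^2$ norm $O(n_\alpha^{-1/2})$.

Let $y=|\bar x_\alpha|+|\bar e_\alpha|$. Condition (C1) and the Cauchy–Schwarz inequality give
$$y^2/\bar\omega_\alpha\lesssim\min(y^2,\bar D_\alpha)\lesssim y+|\bar D_\alpha-\mathbb E\bar D_\alpha|,$$
where the last step treats $y\le1$ and $y>1$ separately. Thus $\|\widehat G_g-G_g\|_2\lesssim t_g$, and (A3) gives $\|\Delta_g\|_2\lesssim t_g$. By (A3) again,
$$\mathbb E|\widehat\tau-\tau-L|\lesssim\sum_\alpha\varpi_\alpha n_\alpha^{-1/2}(n_\alpha^{-1/2}+t_g)\lesssim H=o(\sigma).$$

The combinatorial CLT of Motoo (1957) states that, for a doubly centered array, condition (3) implies $\sum_r\widetilde c_r(\pi(r))/\sigma\xrightarrow d\mathcal N(0,1)$. This sum equals $L/\sigma$, which proves the first claim. By Chebyshev's inequality, the stabilized and WLS fits differ with probability at most $C\sum_gt_g^2\le C\sum_jh_j$. ∎

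## Appendix E. Proof of Theorem 3

**Step 1: expansion.** Define
$$q_r(i)=-\sum_{\alpha\ni r}\frac{\varepsilon_\alpha\varpi_\alpha}{n_\alpha}(a_{i\alpha}'\bar b_\alpha+\bar a_\alpha'b_{i\alpha}),\qquad q_r^0=-\sum_{\alpha\ni r}\frac{\varepsilon_\alpha\varpi_\alpha}{n_\alpha}\bar e_\alpha,$$
and put
$$\psi_r=c_r(\pi(r))+q_r(\pi(r))+q_r^0,\qquad T=\sum_r\psi_r^2,\qquad \nu^2=\mathbb ET .$$
By (A4) and (A5), the expression in braces in (4), evaluated at cluster $i$, equals
$$e_{i\alpha}-\bar e_\alpha-a_{i\alpha}'\bar b_\alpha-\bar a_\alpha'b_{i\alpha}$$
plus an error. The error is a combination, with bounded coefficients, of a bounded number of $\mathcal O(\xi_\alpha)$ variables that do not depend on $i$. It is therefore dominated by one nonnegative variable $E_\alpha=\mathcal O(\xi_\alpha)$. The triangle inequality in $\ell^2$ gives
$$|\widehat s-\sqrt T|\le R_1:=\sum_\alpha\varpi_\alpha n_\alpha^{-1/2}E_\alpha=\mathcal O(\delta).\tag{E1}$$
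As in Lemma 2, for every fixed $i$ and every pair $\rho$,
$$|\nabla_\rho q_r(i)|+|\nabla_\rho q_r^0|\lesssim\frac\delta{d(r)\vee d(\rho)},\qquad \|q_r(\pi(r))\|_4+\|q_r^0\|_4\lesssim\eta(d(r)).\tag{E2}$$

**Step 2: $\nu\ge s-C\delta$.** Let $U$ be a uniform cluster independent of $\pi$, and put $\nu_q^2=\sum_r\mathbb Eq_r(U)^2$. Swapping $U$ into rank $r$ produces a uniform permutation. By (E2), the value of $\psi_r$ at that permutation is
$$c_r(U)+q_r(U)+q_r^0+O\{\delta/d(r)\}.$$
The first three terms are orthogonal, because $\sum_ic_r(i)=\sum_iq_r(i)=0$ and $\mathbb Eq_r(i)=0$ for fixed $i$. Since $\sum_rd(r)^{-2}\lesssim1$, this coupling gives
$$\nu\ge(\sigma_+^2+\nu_q^2)^{1/2}-C\delta,\qquad \Big\{\sum_r\mathbb Eq_r(\pi(r))^2\Big\}^{1/2}\le\nu_q+C\delta .\tag{E3}$$

We have $\sigma^2\le\sigma_+^2I/(I-1)$ and $\sigma\lesssim1$, so $\sigma_+\ge\sigma-C\delta$.

To bound $\nu_q$ below, we use the double counting of quadratic terms that is familiar from the jackknife (Efron and Stein, 1981). For $\rho=\{r,r'\}$, the product rule gives
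$$\nabla_\rho Q=\{q_r(\pi(r'))-q_r(\pi(r))\}+\{q_{r'}(\pi(r))-q_{r'}(\pi(r'))\}+O\{\delta/d(\rho)\}.$$
Using $(x+y)^2\le2x^2+2y^2$, the identity $\sum_iq_r(i)=0$, and (E3), we obtain
$$\{\mathbb E\Gamma(Q)\}^{1/2}\le\Big\{\nu_q^2+\sum_r\mathbb Eq_r(\pi(r))^2\Big\}^{1/2}+C\delta\le\sqrt2\,\nu_q+C\delta .$$
Lemma 2 and (A2) give $\{\mathbb E\Gamma(Q)\}^{1/2}\ge\sqrt2\|Q\|_2-C\delta$. Hence $\nu_q\ge\|Q\|_2-C\delta$, and (E3) yields $\nu\ge s-C\delta$.

**Step 3: concentration.** Apply Lemma 3 with $X_{\{r,r'\}}=(\psi_r,\psi_{r'})$ and $\Psi(x,y)=x^2+y^2$. Its hypothesis holds by (E2), and $S=(1-1/I)T$. We have $m_2\le\nu^2$. By Lemma 1, (B1), (E2) and (E3),
$$m_4\lesssim\delta^2\sigma_+^2+\delta^4\lesssim\delta^2\nu^2+\delta^4.$$
Therefore
$$\|T-\nu^2\|_*\lesssim\delta\nu+\delta^2.\tag{E4}$$

For the coverage bound, we may assume that $s/\delta$ exceeds a large constant, so that $\nu\ge\delta$. Since $|\sqrt T-\nu|\le|T-\nu^2|/\nu$, we have $\widehat s\ge s-R_0$, where
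$$R_0=C\delta+|T-\nu^2|/\nu+R_1,\qquad \|R_0\|_*\lesssim\delta .$$
Write $\widehat\tau^{bc}-\tau=L+Q+R$, with $R=\mathcal O(\delta)$ by (A6). Then
$$\mathbb P(\widehat\tau^{bc}-\tau>x\widehat s)\le\mathbb P(L+Q+R+xR_0>xs),$$
and Lemma 4 gives the claim. The lower tail is treated in the same way, with remainder $R-xR_0$.

Finally, $\|\sqrt T-\nu\|_2\lesssim\delta$. This follows from (E4) if $\nu\ge\delta$, and from $\|\sqrt T\|_2=\nu$ otherwise. By (E2) and (B1), $|\nu-\sigma_+|\lesssim\sqrt{\delta H}$. Together with (E1), these bounds prove the second assertion. ∎
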